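# On the necessity of cross-world independence for causal inference with multiple mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dividing a joint natural indirect effect among contemporaneous mediators requires an assumption about how the mediators under treatment are coupled with the mediators under control. Roy, Daniels, Kelly and Roy (2022) take the two to be independent given the confounders, and leave open how this uncheckable assumption could be varied. We prove that it is the only assumption of its kind. If an assumption about the mediators cannot be refuted by data, remains true when a mediator is deleted, and identifies the indirect effect through a set of mediators, then it implies cross-world independence between that set and its complement. This holds even if the assumption need only accommodate latent class distributions. It follows from a theorem on arbitrary uncheckable assumptions: in a large pool of mediators, they can force a given departure from the independence answer for only a vanishing fraction of the subsets of a given size. If at most $Q$ binary mediators must be accommodated and $q$ are analyzed, the largest achievable departure of an individual effect is of order $\sqrt{q/Q}$. For categorical mediators we then classify all sensitivity analyses that are unaffected by irrelevant mediators, or by irrelevant distinctions between adjacent categories. They are exactly the bounds on cross-world dependence that obey data processing. Those that also respect independent products lie between two explicit models with the same maximal correlation, which yields closed-form bounds for the individual effects of binary mediators.

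## 1 Introduction

When an exposure acts through several mediators at once, investigators usually want to know how much each one contributes. Kim et al. (2019) ask this about the pollutants emitted by power plants, and Roy et al. (2022) about the antibiotics given to ventilated patients. The natural effect through one mediator sets it to its value under control and leaves the others at their values under treatment. If the mediators interact in the outcome model, this effect depends on the joint distribution of variables that are never observed together.

The literature has dealt with this distribution one assumption at a time. For causally ordered variables, Avin et al. (2005) described the obstruction. Robins and Richardson (2010) removed it by assuming independence or a deterministic relation across worlds, and Tchetgen Tchetgen and VanderWeele (2014) by assuming monotonicity. Imai and Yamamoto (2013) and Daniel et al. (2015) developed parametric sensitivity analyses. Bounds are studied by Miles et al. (2017) and in the recent preprint arXiv:2612.15458. For contemporaneous mediators, Taguri et al. (2018) assume conditional independence among the mediators, and Kim et al. (2019) join all potential mediators by a Gaussian copula. Both choices restrict the observed data. Roy et al. (2022) avoid such restrictions by assuming independence only between the two worlds. They name sensitivity analysis for this assumption as an open problem, the difficulty being that a nonparametric model has no covariance matrix to perturb. For the analogous assumption in cluster-randomized trials, Ohnishi et al. (2026) place a Gaussian copula on one mediator and two summaries of the rest.

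Much less is known about which assumptions are possible. The closest result is due to Genest et al. (1995), and was extended by Ressel (2019). It says that if a fixed function of two multivariate distribution functions always gives a joint distribution with those margins, then that function is the product. This excludes one functional form. Other constructions do couple arbitrary random vectors (Li et al., 1996; Fan and Henry, 2023), so it leaves the identification question open. Interventional effects (Vansteelandt and Daniel, 2017) change the estimand instead, and Miles (2023) shows that they can be nonzero when no individual has an indirect effect.

In this paper we answer two questions: (a) *which uncheckable assumptions identify the decomposition of the joint effect*, and (b) *which sensitivity analyses are unaffected by information that is irrelevant to the outcome*. For (a), among assumptions that survive the deletion of a mediator, cross-world independence is necessary as well as sufficient. We impose no functional form, continuity or symmetry, and we determine the order of the possible departure when the number of mediators is bounded. For (b), we give a complete classification for categorical mediators and show that maximal correlation is a canonical sensitivity parameter.

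Several of our tools are borrowed. Copying variables in order to expose a constraint is the idea behind monogamy of correlations (Masanes et al., 2006) and the inflation technique (Wolfe et al., 2019). We combine it with an extremal theorem of Erdős (1964). Our lower bound uses the complex products of Salem and Zygmund (1947), and our use of adjacent transpositions is modeled on proofs of the theorem of Arrow (1951). The reduction to Gaussian variables goes back to Witsenhausen (1975), and the closed-form bounds rest on the inequality of Borell (1985).

Section 2 defines the effects and makes the notion of an assumption precise. Section 3 describes the observed distributions we use. Section 4 states the main results, Section 5 computes the resulting bounds, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2 Mediation Effects, Assumptions and Identifiability

Let $Y$ be an outcome, $A$ a binary treatment and $L$ a vector of confounders. There are $q\ge2$ real-valued mediators, with potential values $M(a)=(M_1(a),\dots,M_q(a))$. For $S\subseteq\{1,\dots,q\}$, let $M^S$ have $j$th entry $M_j(0)$ if $j\in S$ and $M_j(1)$ otherwise. Following Kim et al. (2019), the natural indirect effect through $S$ is
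$$\mathrm{JNIE}_S=E[Y(1,M(1))-Y(1,M^S)].$$
Singletons give the individual effects, and the full set gives the joint effect. In addition to consistency and positivity, we keep the first two assumptions of Roy et al. (2022) throughout.

**Assumption 1.** For $a=0,1$, treatment is independent of $\{Y(a,M(a)),M(0),M(1)\}$ given $L$.

**Assumption 2.** For every $S$, the law of $Y(1,M^S)$ given $M^S=m$ and $L=\ell$ equals the law of $Y(1,M(1))$ given $M(1)=m$ and $L=\ell$.

Let $\mu(\ell,m)=E(Y\mid A=1,L=\ell,M=m)$, which we take to be bounded and continuous. Let $\pi$ be the joint law of $(L,M(0),M(1))$. Then $\mathrm{JNIE}_S$ equals
$$J_S(\pi)=E_\pi\,\mu(L,M(1))-E_\pi\,\mu(L,M^S).\tag{1}$$
The data determine the laws of $(L,M(0))$ and of $(L,M(1))$. We call this pair $P=(P_0,P_1)$ the *observed law*, and say that $\pi$ is *compatible* with $P$ if it has these margins. Assumptions 1 and 2 restrict $\pi$ no further, since the treatment, the potential mediators and the potential outcomes $Y(a,m)$ can always be taken mutually independent given $L$.

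**Assumption 3.** For every $S$, the vectors $M_S(0)$ and $M_{S^c}(1)$ are independent given $L$.

Under Assumption 3, (1) depends only on $(P,\mu)$. We denote this value by $J_S^\perp$.

Roy et al. (2022) state their third assumption for pairs of mediators, but their identification proof uses the vector form above. The distinction matters. Let $M_1(1),M_2(1),M_3(1),M_2(0),M_3(0)$ be independent uniform signs, let $M_1(0)=\pm M_2(1)M_3(1)$, and let $\mu=(1+m_1m_2m_3)/2$. For either choice of sign the six variables are pairwise independent and the observed law is the same, yet $J_{\{1\}}=\mp1/2$.

To compare Assumption 3 with all its alternatives, we identify an assumption with the set of laws that satisfy it. For a set $T$ of at least two mediators, $\pi_T$ is the law obtained by deleting the other mediators in both worlds and renumbering those in $T$ in order.

**Definition 2.1.** A *cross-world assumption* is a set $\mathcal A$ of laws of $(L,M(0),M(1))$, in which the number of mediators may vary. Let $\mathcal A(P)$ be the set of its members compatible with $P$.

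1. $\mathcal A$ is *uncheckable* on a family of observed laws if $\mathcal A(P)\neq\emptyset$ for every $P$ in the family.
2. $\mathcal A$ is *hereditary* if $\pi\in\mathcal A$ implies $\pi_T\in\mathcal A$ for every $T$.
3. $\mathcal A$ *identifies* $\mathrm{JNIE}_S$ at $(P,\mu)$ if $J_S$ is constant on $\mathcal A(P)$.

Heredity says that an assumption true of a list of mediators is true of every sublist. Independence, monotonicity, rank preservation of each mediator, positive association and the Gaussian copula assumption are all hereditary. The definition allows an assumption to use the order of the list, and to link different values of $L$.

## 3 Model for the Observed Mediators

Our results are stronger when an assumption has fewer observed laws to accommodate. Fix any nonempty family $\mathcal K$ of conditional distributions of one mediator given $L$, for example normal or probit regressions. Let $\mathcal P$ consist of the observed laws, with any number of mediators, of the form
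$$P_a(dm\mid\ell)=\sum_c w_{ac}(\ell)\prod_j k_{acj}(dm_j\mid\ell),\qquad k_{acj}\in\mathcal K,\quad a=0,1.\tag{2}$$
The sum is finite or countable, and $w_{ac}(\ell)$ are measurable class probabilities. Thus the mediators in each arm are independent given $L$ and a latent class. The mediator distribution in the enriched Dirichlet process mixture of Roy et al. (2022) has this form. If the kernels have positive densities on a common range, so do all laws in $\mathcal P$.

For the quantitative result we omit $L$ and take mediators with values $\pm1$. For $0<\beta<1$, let $\mathcal P_\beta$ be the model (2) in which every kernel has mean in $[-\beta,\beta]$. In this model each value of a mediator has probability at least $(1-\beta)/2$ given all the other mediators.

## 4 Theoretical Development

### 4.1 Necessity of cross-world independence

Our first theorem concerns an arbitrary assumption about a pool of $Q$ mediators. The assumption may treat every mediator differently.

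**Theorem 4.1.** *Fix an observed law $P\in\mathcal P$ of $q$ mediators, a regression $\mu$ and $\epsilon>0$. There are constants $C,\delta>0$ such that the following holds for every $Q\ge q$. Let $\mathcal A$ be uncheckable on the members of $\mathcal P$ with $Q$ mediators. Then for all but at most $CQ^{q-\delta}$ of the $\binom Qq$ sets $T$ of size $q$, there is $\pi\in\mathcal A$ such that $\pi_T$ is compatible with $P$ and*
$$\max_S|J_S(\pi_T)-J_S^\perp|\le\epsilon .$$

The proof (Appendix A.1) builds an observed law containing many noisy copies of each mediator. Under control all copies share one latent class. Under treatment they fall into blocks with independent latent classes. Averaging over copies removes any cross-world dependence carried by the noise, and averaging over blocks removes any carried by the classes.

Some exceptional sets must be allowed, because an assumption can prescribe the coupling of two named mediators. To interpret the theorem for the other sets, suppose that $\mathcal A$ identifies the effects from the law of the whole pool, and that only the mediators in $T$ affect the outcome. Any reported decomposition can then be brought within $\epsilon$ of the independence answer by changing only the conditional law of the mediators that do not affect the outcome.

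For hereditary assumptions there are no exceptions.

**Theorem 4.2.** *Let $\mathcal A$ be hereditary and uncheckable on $\mathcal P$, and let $P\in\mathcal P$.*

1. *For every $\mu$, the vector $(J_S^\perp)_S$ lies in the closure of the identified set $\{(J_S(\pi))_S:\pi\in\mathcal A(P)\}$.*
2. *If $\mathcal A$ identifies $\mathrm{JNIE}_S$ at $(P,\mu)$, the identified value is $J_S^\perp$.*
3. *If $\mathcal A$ identifies $\mathrm{JNIE}_S$ at $(P,\mu)$ for every $\mu$, then $M_S(0)$ and $M_{S^c}(1)$ are independent given $L$ under every $\pi\in\mathcal A(P)$.*

Assumption 3 is itself hereditary and uncheckable, and identifies every effect. It is therefore the weakest assumption with these properties on $\mathcal P$, and all others give the same effects. Part 2 needs identification of only one effect at one distribution.

Neither hypothesis can be dropped. Rank preservation of each continuous mediator is hereditary and identifying, but it is checkable, since it forces the two arms to have the same copula. One can also couple the first listed mediator comonotonically and, given it, draw the others separately in each world. That assumption is uncheckable and identifying, but its answer can change when an irrelevant mediator is put at the head of the list.

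A Bayesian sensitivity analysis puts a prior on the unidentified coupling. The theorem limits what such a prior can do.

**Corollary 4.3.** *Suppose that, given the observed data distribution, the prior for $\pi$ is a distribution $\Gamma_P$ on the laws compatible with $P$ and depends only on $P\in\mathcal P$. Suppose also that deleting mediators maps $\Gamma_P$ to the prior assigned to the reduced observed law. Then $\int J_S\,d\Gamma_P=J_S^\perp$. Hence the posterior mean of every effect is the same as under Assumption 3.*

### 4.2 A bounded number of mediators

Theorem 4.2 asks an assumption to accommodate arbitrarily long lists. We now measure how much freedom remains when it need only accommodate $Q$ mediators.

**Theorem 4.4.** *Let $2\le q\le Q$. Call an assumption admissible if it is hereditary and, on the members of $\mathcal P_\beta$ with at most $Q$ mediators, is uncheckable and identifies every individual effect for every $\mu$.*

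1. *If $\mathcal A$ is admissible, $P\in\mathcal P_\beta$ has $q$ mediators and $0\le\mu\le1$, then for every $j$ and every $\pi\in\mathcal A(P)$,*
$$|J_{\{j\}}(\pi)-J_{\{j\}}^\perp|\le\frac5\beta\sqrt{\frac qQ}.$$
2. *There are such $\mathcal A$, $P$ and $\mu$ for which*
$$|J_{\{1\}}(\pi)-J_{\{1\}}^\perp|\ge\frac{\beta^2(1-\beta)}{19}\sqrt{\frac qQ}.$$

The upper bound is uniform in the number of latent classes and in the order of the interactions in $\mu$. The proof is in Appendix A.3.

### 4.3 Invariant sensitivity analyses

We next give up point identification and ask which intervals can be reported. From here on we work within a stratum of $L$ and omit it. Mediator $j$ takes values in $\{1,\dots,k_j\}$, where $k_j\ge1$ is arbitrary. An observed law is *positive* if every cell has positive probability in both arms. For an assumption that is uncheckable on positive laws, put
$$U_S(P,\mu)=\sup_{\pi\in\mathcal A(P)}E_\pi\,\mu(M^S).$$
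The *identified interval*, which is the smallest closed interval containing all possible values of $\mathrm{JNIE}_S$, is
$$[\,E_{P_1}\mu-U_S(P,\mu),\ E_{P_1}\mu+U_S(P,-\mu)\,].$$

**Definition 4.1.** An assumption on lists of all lengths $q\ge2$ is *selection invariant* if
$$U_S(P,\mu)=U_{S\cap T}(P_T,\mu)$$
whenever $\mu$ depends only on the mediators in $T$, $|T|\ge2$. An assumption on lists of one fixed length $q\ge2$ is *coding invariant* if
$$U_S(P,\mu\circ f)=U_S(fP,\mu)$$
whenever $f=(f_1,\dots,f_q)$ and each $f_j$ is a nondecreasing surjection. Both conditions refer to all positive $P$ and all $S$. Here $P_T$ and $fP$ are the images of $P$ under deletion and under $f$.

Selection invariance says that discarding a mediator that does not enter the outcome regression leaves the intervals unchanged. Coding invariance says the same about merging adjacent categories that the regression does not distinguish. The true effects have both properties.

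**Definition 4.2.** A *dependence budget* is a class $\mathcal D$ of laws of pairs $(X,X')$ of finite-valued variables with two properties.

1. For all margins $p,p'$, the set $\mathcal D(p,p')$ of members with those margins is nonempty, closed and convex.
2. Membership is preserved when a Markov kernel is applied to $X$ or to $X'$.

Values of probability zero are ignored. Upper bounds on mutual information, on total variation distance from independence, and on maximal correlation all define budgets. We write $P_a^S$ for the law of $M_S(a)$.

**Theorem 4.5.** *Let $\mathcal A$ be uncheckable on positive laws, and either selection invariant or coding invariant. Then there is a unique dependence budget $\mathcal D$ such that, for all positive $P$, all $S$ and all $\mu$,*
$$U_S(P,\mu)=\max\{E_\nu\,\mu:\ \nu\in\mathcal D(P_0^S,P_1^{S^c})\}.\tag{3}$$
*Conversely, for any budget $\mathcal D$, the assumption that the law of $(M(0),M(1))$ belongs to $\mathcal D$ is uncheckable, satisfies (3), and has both invariance properties.*

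The proof is in Appendix A.4. Coding invariance involves only order-preserving maps, applied identically in the two arms. Yet in (3) the order of the categories plays no role, and neither does the matching of categories across arms. An invariant analysis can limit the strength of cross-world dependence but cannot specify its direction.

**Corollary 4.6.** *Under the conditions of Theorem 4.5 the following hold.*

1. *Every identified interval contains $J_S^\perp$.*
2. *If the interval for $\mathrm{JNIE}_{\{1\}}$ contains zero for every $\mu$ whenever $P_0=P_1$, then all intervals equal those obtained with no cross-world assumption.*

An uncheckable assumption that identifies all effects and is preserved by merging adjacent categories is coding invariant. By part 1 it gives the independence answer, even with only two mediators. Applied to couplings generated by a fixed copula, this recovers the theorem of Genest et al. (1995) for two vectors of equal dimension. Part 2 shows the price of any informative invariant analysis: for some distributions it excludes a zero effect although treatment leaves the law of the mediators unchanged.

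### 4.4 A canonical sensitivity parameter

Call a budget *product closed* if, whenever $(X_1,X_1')$ and $(X_2,X_2')$ are independent and have laws in $\mathcal D$, so does $((X_1,X_2),(X_1',X_2'))$. This says that two unrelated systems of mediators that each satisfy the assumption also satisfy it together.

The maximal correlation of $(X,X')$ is the supremum of the correlation between a function of $X$ and a function of $X'$. For $0\le\rho\le1$, let $\mathcal R_\rho$ consist of all laws with maximal correlation at most $\rho$. Let $Z,Z'$ be jointly normal standard vectors of any common dimension with $\operatorname{Cov}(Z,Z')=\rho I$. Let $\mathcal G_\rho(p,p')$ be the closed convex hull of the laws with margins $p,p'$ obtained by applying one Markov kernel to $Z$ and another to $Z'$.

**Theorem 4.7.** *Let $\mathcal D$ be a product closed budget, and let $\rho$ be the supremum of the maximal correlations of its members. Then*
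$$\mathcal G_\rho\subseteq\mathcal D\subseteq\mathcal R_\rho .$$
*Both $\mathcal G_\rho$ and $\mathcal R_\rho$ are product closed budgets with this same supremum.*

Thus $\rho$ can take the place of the missing covariance matrix. Every value in $[0,1]$ is compatible with every observed law, and $\rho=0$ gives the independence answer. The proof is in Appendix A.6.

## 5 Computations

Suppose that $M_j$ is binary, now coded $0$ and $1$, with $p=\Pr\{M_j(0)=1\}$. Let
$$\Delta=\mu(1,M_{-j}(1))-\mu(0,M_{-j}(1)),$$
where the first argument of $\mu$ is the $j$th mediator. The law of $\Delta$ is identified. With $C_t$ the bivariate Gaussian copula of correlation $t\in[-1,1]$, put
$$b(t)=\int_{-\infty}^{\infty}\big[C_t\{p,\Pr(\Delta>s)\}-p\Pr(\Delta>s)\big]\,ds .$$

**Theorem 5.1.** *Under $\mathcal G_\rho$, the identified interval for $\mathrm{JNIE}_{\{j\}}$ is*
$$[\,J^\perp_{\{j\}}-b(\rho),\ J^\perp_{\{j\}}-b(-\rho)\,].$$
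*Under any product closed budget with parameter $\rho$, the identified interval contains this one and is contained in $J^\perp_{\{j\}}\pm\rho\{p(1-p)\operatorname{Var}\Delta\}^{1/2}$.*

However many mediators there are, these bounds require only $p$ and the law of the scalar $\Delta$. Both are available from the g-computation of Roy et al. (2022). The bounds can therefore be evaluated for each posterior draw and averaged over strata, without refitting the model.

As an example, take two binary mediators with the same law in both arms. Each has prevalence $0.5$, and $\Pr(M_1=M_2=1)=0.4$. Let $\mu=m_1m_2$. The joint effect is zero, but $J^\perp_{\{1\}}=0.15$. By Theorem 4.2, every hereditary, uncheckable and identifying assumption reports $0.15$. The interval under $\mathcal G_\rho$ is $0.15\pm(2\pi)^{-1}\arcsin\rho$, which reaches zero at $\rho\approx0.81$. The outer interval is $0.15\pm\rho/4$, which reaches zero at $\rho=0.6$.

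## 6 Discussion

We have shown that cross-world independence is the only way to identify the decomposition of a joint indirect effect by an uncheckable, hereditary assumption on the mediators. This is not evidence that the assumption is true. It means that an analyst who wants a different point estimate from an assumption on the mediators must give something up. The assumption must have testable implications, use knowledge about particular mediators, or let the answer depend on mediators that do not affect the outcome. For intervals, Theorem 4.5 describes all the invariant options, and Theorem 5.1 supplies a sensitivity analysis of the kind sought by Roy et al. (2022).

The results have limits that suggest further work. First, we considered assumptions on the confounders and potential mediators. Assumptions that also involve the outcome, such as the absence of interactions, are not covered. Second, an assumption derived from a causal ordering need not survive the deletion of an upstream mediator. Theorem 4.1 still applies to it if it is uncheckable, but Theorem 4.2 need not. Finally, the classification is for categorical mediators, and the sharp rate is for individual effects of binary mediators. We have not extended either beyond those cases.

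# Appendix

## A Proofs

### A.1 Proof of Theorem 4.1

Write $P$ in the form (2). For integers $R,N$, define an observed law $P^{R,N}$ of mediators $M_{jrs}$, with $j\le q$, $r\le R$ and $s\le N$. The law of $L$ is unchanged.

- Under control, draw one class $W$ from $w_{0\cdot}(L)$. Given $(L,W)$, the $M_{jrs}(0)$ are independent with laws $k_{0Wj}(\cdot\mid L)$.
- Under treatment, draw $W_1,\dots,W_R$ independently from $w_{1\cdot}(L)$. Given these and $L$, the $M_{jrs}(1)$ are independent with laws $k_{1W_rj}(\cdot\mid L)$.

This law belongs to $\mathcal P$, with $(W_1,\dots,W_R)$ as the class under treatment. A *transversal* is a list $(M_{1rs_1},\dots,M_{qrs_q})$ with a common $r$. Every transversal has observed law $P$. Keeping $n$ values of $r$, and $n$ values of $s$ for each retained pair $(j,r)$, gives the law $P^{n,n}$.

**Lemma A.1.** *As $n\to\infty$, the average of $J_S$ over all transversals converges to $J_S^\perp$, uniformly over joint laws compatible with $P^{n,n}$.*

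*Proof.* For each $n$ take an arbitrary compatible joint law. Adjoin $W$ by drawing it from its conditional law given $L$ and the control mediators. Adjoin $(W_1,\dots,W_n)$ in the same way from $L$ and the treated mediators. Within each world, the mediators and classes then have the law described above.

Let $h,f_1,\dots,f_q$ be continuous and bounded by one in absolute value. Put $a_j=0$ for $j\in S$ and $a_j=1$ otherwise, and let
$$\bar f_{jr}=\frac1n\sum_{s=1}^n f_j\{M_{jrs}(a_j)\}.$$
Let $\phi_{jr}$ be the integral of $f_j$ under $k_{0Wj}(\cdot\mid L)$ if $j\in S$, and under $k_{1W_rj}(\cdot\mid L)$ otherwise. Conditional independence within one world gives $E|\bar f_{jr}-\phi_{jr}|\le n^{-1/2}$.

Let $\nu_n$ be the average over transversals of the law of $(L,M^S)$. Then
$$\int h\prod_jf_j\,d\nu_n=\frac1n\sum_rE\Big[h(L)\prod_j\bar f_{jr}\Big].$$
Write $G_0(L,W)=\prod_{j\in S}\phi_{jr}$ and $G_1(L,W_r)=\prod_{j\notin S}\phi_{jr}$. Replacing the factors one at a time shows that the right side is within $qn^{-1/2}$ of
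$$E\Big[h(L)\,G_0(L,W)\,\frac1n\sum_rG_1(L,W_r)\Big].$$
The $W_r$ are independent and identically distributed given $L$. So this is within $n^{-1/2}$ of
$$E\big[h(L)\,G_0(L,W)\,E\{G_1(L,W_1)\mid L\}\big].$$
The last quantity is the expectation of $h(L)\prod_jf_j(M^S_j)$ under Assumption 3.

The sequence $\nu_n$ is tight, because its coordinate margins are fixed. Products of bounded continuous functions determine a law. Hence $\nu_n$ converges weakly to the law of $(L,M^S)$ under Assumption 3. Integrating $\mu$ gives convergence of the average of $J_S$. The sequence of joint laws was arbitrary, so the convergence is uniform. ∎

We use the following form of the theorem of Erdős (1964). For each $q\ge2$ and $N$ there is $C_0$ such that, with $\delta=N^{1-q}$, every subset of $\{1,\dots,Q\}^q$ with more than $C_0Q^{q-\delta}$ elements contains a *box of side $N$*, that is, a set $V_1\times\dots\times V_q$ with all $|V_j|=N$.

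Choose $n$ so that the error in Lemma A.1 is at most $\epsilon/2$ for every $S$. The vector $(J_S)_S$ lies in a bounded set. Partition this set into finitely many cells, say $k$, of diameter at most $\epsilon/2$ in the maximum norm. Choose $N$ so that every coloring of $\{1,\dots,N\}^q$ with $k$ colors has a box of side $n$ in one color. Such an $N$ exists by Erdős's theorem applied to the largest color class. Let $C_0,\delta$ be the constants for boxes of side $N$, and set $R=kn$ and $C=C_0+Rq^2N$.

Call $T$ *exceptional* if the conclusion of the theorem fails for it, and identify $T$ with its increasing $q$-tuple. Suppose there are more than $CQ^{q-\delta}$ exceptional tuples. We can then choose $R$ boxes $V_{1r}\times\dots\times V_{qr}$ of side $N$, consisting of exceptional tuples, with all the sets $V_{jr}$ disjoint. Indeed, the sides of one box are disjoint because its tuples are increasing. At each stage at most $Rq^2NQ^{q-1}$ tuples contain an index already used, so more than $C_0Q^{q-\delta}$ remain.

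Assign the variables $M_{jr1},\dots,M_{jrN}$ of $P^{R,N}$ to the positions in $V_{jr}$. Fill the other positions with mediators that are conditionally independent given $L$, using any kernel in $\mathcal K$. The resulting observed law is in $\mathcal P$, so some $\pi\in\mathcal A$ is compatible with it.

Color each transversal $T$ by the cell containing $(J_S(\pi_T))_S$. Each of the $R$ boxes has a sub-box of side $n$ in one color, and $n$ of these sub-boxes share a color. Their mediators have observed law $P^{n,n}$. By Lemma A.1, the average effect vector over their transversals is within $\epsilon/2$ of $(J_S^\perp)_S$. Each vector in this average is within $\epsilon/2$ of the average. So none of these transversals is exceptional, which is a contradiction. ∎

### A.2 Proofs of Theorem 4.2 and Corollary 4.3

Fix $\mu$ and $\epsilon$. For large $Q$ we have $\binom Qq>CQ^{q-\delta}$. Theorem 4.1 then gives $\pi\in\mathcal A$ and $T$ such that $\pi_T$ is compatible with $P$ and all its effects are within $\epsilon$ of the independence values. By heredity $\pi_T\in\mathcal A(P)$. This proves part 1, and part 2 follows.

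In part 3, part 2 shows that every bounded continuous function of $(L,M^S)$ has the same expectation as under Assumption 3. The two laws are therefore equal, which is the stated conditional independence.

For the corollary, let $\bar\pi_P=\int\pi\,d\Gamma_P(\pi)$. The set $\{\bar\pi_P:P\in\mathcal P\}$ is hereditary and has exactly one member compatible with each $P\in\mathcal P$. By part 2 and linearity,
$$\int J_S\,d\Gamma_P=J_S(\bar\pi_P)=J_S^\perp.$$
The likelihood depends only on the observed data distribution, so $\Gamma_P$ is also the conditional posterior of $\pi$. ∎

### A.3 Proof of Theorem 4.4

*Upper bound.* If $Q<q+2$ the bound exceeds one and there is nothing to prove. Otherwise let $N=\lfloor Q/(q+2)\rfloor$, so that $N\ge Q/(4q)$. Write $\mu(m)=\mu_0(m_{-j})+m_jg(m_{-j})/2$, where $|g|\le1$. Then
$$J_{\{j\}}(\pi)-J_{\{j\}}^\perp=-\kappa/2,\qquad \kappa=\operatorname{Cov}_\pi\{M_j(0),g(M_{-j}(1))\}.$$
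By identification, $\kappa$ is the same for every $\pi\in\mathcal A(P)$.

Let $W_0,W_1$ be the latent classes in the two arms, and put
$$u=E\{M_j(0)\mid W_0\},\qquad v=E\{g(M_{-j}(1))\mid W_1\}.$$
Form a list of $(q+2)N\le Q$ mediators. It consists of copies $M_{is}$, for $i\le q$ and $s\le N$, in lexicographic order, followed by $B_1,\dots,B_N$ and $D_1,\dots,D_N$. In arm $a$ they are independent given $W_a$, and $M_{is}$ has the conditional law of $M_i$. Under control, $B_s$ has conditional mean $u$ and $D_t$ has conditional mean zero. Under treatment, $B_s$ has conditional mean zero and $D_t$ has conditional mean $\beta v$. This observed law is in $\mathcal P_\beta$. Take a compatible member of $\mathcal A$, and adjoin $W_0,W_1$ as in Lemma A.1.

We use an elementary consequence of the Cauchy–Schwarz inequality. If four variables are bounded by one, $\|X-\tilde X\|_2\le N^{-1/2}$ and $\|X'-\tilde X'\|_2\le N^{-1/2}$, then
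$$|\operatorname{Cov}(X,X')-\operatorname{Cov}(\tilde X,\tilde X')|\le2N^{-1/2}.\tag{4}$$

For any $s,t$, the sublist consisting of $M_{js}$ and the $M_{it}$ with $i\ne j$ has observed law $P$. By heredity and identification, its covariance is $\kappa$. Averaging over $s$ and $t$ gives
$$\kappa=\operatorname{Cov}\Big[\frac1N\sum_sM_{js}(0),\ \frac1N\sum_tg\{(M_{it}(1))_{i\neq j}\}\Big].$$
The two averages are within $N^{-1/2}$ of $u$ and $v$ in $L^2$. By (4), $|\kappa-\operatorname{Cov}(u,v)|\le2N^{-1/2}$.

All pairs $(B_s,D_t)$ have the same observed law $P^*$, and its two mediators are independent in each arm. Hence $\operatorname{Cov}\{B_s(0),D_t(1)\}$ is a number $\kappa^*$ determined by $P^*$. Averaging and applying (4) gives $|\kappa^*-\beta\operatorname{Cov}(u,v)|\le2N^{-1/2}$.

Finally, form a new list of $N$ mediators with the margins of $B_1$, followed by $N$ with the margins of $D_1$, all independent within each arm. Its observed law is in $\mathcal P_\beta$, and each pair with one mediator from each half has observed law $P^*$. Under a compatible member of $\mathcal A$, $\kappa^*$ is therefore the covariance of two averages that each have variance at most $1/N$. So $|\kappa^*|\le1/N$.

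Together these bounds give
$$|\kappa|\le\frac2{\sqrt N}+\frac3{\beta\sqrt N}\le\frac5{\beta\sqrt N}.$$
Part 1 follows from $N\ge Q/(4q)$.

*Lower bound.* Let $\tau=(1-\beta)/\sqrt Q$ and $\mathrm i=\sqrt{-1}$. Take $P\in\mathcal P_\beta$ with at most $Q$ mediators, and write $P_1(z)=\sum_cw_c\prod_j(1+\theta_{cj}z_j)/2$ with $|\theta_{cj}|\le\beta$. Define
$$H_x(z)=\operatorname{Im}\sum_cw_c\prod_j\frac{1+\theta_{cj}z_j+\mathrm i\tau x_jz_j}{2}
=\operatorname{Im}\sum_TP_1^{T^c}(z_{T^c})\prod_{j\in T}\frac{\mathrm i\tau x_jz_j}{2}.$$
The second expression shows that $H$ depends only on $P_1$. Since $1+\theta_{cj}z_j\ge1-\beta$,
$$|1+\theta_{cj}z_j+\mathrm i\tau x_jz_j|\le(1+\theta_{cj}z_j)(1+1/Q)^{1/2}.$$
Hence $|H_x(z)|\le\sqrt e\,P_1(z)$. Each factor in the first expression sums to one over $z_j$, so $\sum_zH_x(z)=0$. Because $2\sqrt e<4$,
$$\pi_P(x,z)=P_0(x)\Big[P_1(z)+\frac14\Big\{H_x(z)-\sum_{x'}P_0(x')H_{x'}(z)\Big\}\Big]$$
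is a probability law for $(M(0),M(1))$, and it is compatible with $P$.

Summing over $z_j$ removes the $j$th factor from $H$, and with it the dependence of $H$ on $x_j$. Summing next over $x_j$ gives the same construction for the reduced observed law. Thus $\mathcal A=\{\pi_P\}$ is hereditary. It has exactly one member compatible with each $P$ considered, so it is admissible.

Now take $q$ mediators. Let $P_1$ be uniform. Let $P_0$ have two equally likely classes, with all means equal to $\beta$ in one and $-\beta$ in the other. Set
$$g(z_{-1})=e^{-1/2}\operatorname{Im}\prod_{j=2}^q\Big(1+\frac{\mathrm iz_j}{\sqrt{q-1}}\Big),\qquad \mu(m)=\frac{1+m_1g(m_{-1})}{2}.$$
Then $|g|\le1$ and $0\le\mu\le1$. Under $P_0$, $x_1$ has mean zero, and $x_1\prod_{j\in T}x_j$ has mean $\beta^{|T|+1}$ for each $T\subseteq\{2,\dots,q\}$ of odd size. Expanding both imaginary parts and using orthogonality of monomials under $P_1$, we find
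$$\kappa=\frac{\beta}{4\sqrt e}\sum_{|T|\text{ odd}}\Big(\frac{\tau\beta}{\sqrt{q-1}}\Big)^{|T|}\ge\frac{\beta^2\tau\sqrt{q-1}}{4\sqrt e}.$$
The departure from $J^\perp_{\{1\}}$ has size $\kappa/2$. Part 2 follows because $q-1\ge q/2$ and $8\sqrt{2e}<19$. ∎

### A.4 Proof of Theorem 4.5

**Lemma A.2.** *For all positive laws $p,p'$ on finite sets, let $\mathcal D(p,p')$ be a nonempty compact convex set of couplings. Put $V(p,p',c)=\max\{E_\nu c:\nu\in\mathcal D(p,p')\}$. Then $\mathcal D$ is a budget if and only if*
$$V\{p,p',c\circ(f\times g)\}=V(fp,gp',c)\tag{5}$$
*for all surjections $f,g$ and all real functions $c$.*

*Proof.* A compact convex set is determined by its support function. So (5) says that $f\times g$ maps $\mathcal D(p,p')$ onto $\mathcal D(fp,gp')$.

For a budget, the image is contained in $\mathcal D(fp,gp')$ because maps are kernels. A member of $\mathcal D(fp,gp')$ has a preimage, obtained by applying the conditional laws of $X$ given $f(X)$ and of $X'$ given $g(X')$. Thus (5) holds.

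Conversely, assume (5). Let $\nu\in\mathcal D(p,p')$ and let $K$ be a kernel. Let $p_n$ be the law of $(X,X_1,\dots,X_n)$, restricted to its support, where $X\sim p$ and the $X_i$ are independent draws from $K(X,\cdot)$. By surjectivity there is a member of $\mathcal D(p_n,p')$ under which $(X,X')\sim\nu$. Under it, each $(X_i,X')$ has its law in $\mathcal D(pK,p')$. By convexity the average of these laws is there too. This average gives the point $(x,x')$ the mass
$$E\Big[\mathbf 1\{X'=x'\}\frac1n\sum_i\mathbf 1\{X_i=x\}\Big],$$
which is within $n^{-1/2}$ of $E_\nu[\mathbf 1\{X'=x'\}K(X,x)]$. Since $\mathcal D(pK,p')$ is closed, it contains the law obtained by applying $K$ to $\nu$. The argument for $X'$ is the same. ∎

The converse part of Theorem 4.5 follows from (5). Taking $f,g$ to be the projections onto $S$ and $S^c$ gives (3), and a second application gives both invariance properties. Uniqueness follows from (3), because every pair $(p,p')$ occurs as $(P_0^S,P_1^{S^c})$ with $S=\{1\}$. It remains to construct $\mathcal D$. When $S$ is empty or full, (3) holds for every budget, so we exclude these cases.

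**The selection invariant case.** Consider two triples $(P,S,\mu)$ and $(\tilde P,\tilde S,\tilde\mu)$ with positive observed laws. Suppose there are maps $f,g$ with
$$fP_0^S=\tilde P_0^{\tilde S},\qquad gP_1^{S^c}=\tilde P_1^{\tilde S^c},\qquad\mu=\tilde\mu\circ(f\times g).$$
Choose a coupling $\lambda_0$ of $P_0$ and $\tilde P_0$ under which $\tilde m_{\tilde S}=f(m_S)$. Choose a coupling $\lambda_1$ of $P_1$ and $\tilde P_1$ under which $\tilde m_{\tilde S^c}=g(m_{S^c})$. Concatenate the two lists, and for $0<\eta<1$ give arm $a$ the positive law
$$(1-\eta)\lambda_a+\eta\,P_a\otimes\tilde P_a.$$
Under any compatible joint law, $\mu(M^S)=\tilde\mu(\tilde M^{\tilde S})$ with probability at least $1-2\eta$. By selection invariance, both upper bounds can be computed in the concatenated list, with the set $S\cup\tilde S$. Therefore
$$|U_S(P,\mu)-U_{\tilde S}(\tilde P,\tilde\mu)|\le2\eta(\|\mu\|_\infty+\|\tilde\mu\|_\infty).$$
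Letting $\eta\to0$ shows that they are equal.

Taking $f,g$ bijective, we see that $U_S(P,\mu)$ is a function $V(P_0^S,P_1^{S^c},\mu)$ of these three arguments alone. It is the support function of the closed convex hull of the laws of $(M_S(0),M_{S^c}(1))$ under $\mathcal A(P)$. Call this hull $\mathcal D(P_0^S,P_1^{S^c})$. General $f,g$ give (5), and Lemma A.2 completes this case.

**The coding invariant case.** We proceed in three steps.

*Step 1: extension to laws with empty cells.* Fix the numbers of categories, $S$ and $\mu$. We show that $U_S(P,\mu)$ is Lipschitz in positive $P$.

Suppose that $P$ and $P'$ are positive, and that $P'$ arises from $P$ by moving mass $e_a(m_{-j})>0$ from level $k$ to level $k+1$ of mediator $j$, for every $m_{-j}$ and both arms $a$. Insert a new level between $k$ and $k+1$ and place the moved mass there. This gives a positive law. Merging the new level downwards gives $P$, and merging it upwards gives $P'$. The compositions of $\mu$ with these two merges differ only on the new level. By coding invariance,
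$$|U_S(P,\mu)-U_S(P',\mu)|\le2\|\mu\|_\infty\max_a\sum_{m_{-j}}e_a(m_{-j}).$$

Now suppose that $P'$ arises by moving mass $t$ between just one such pair of cells, in one arm. Obtain $P''$ from $P'$ by moving a further small mass $\eta$ for every $m_{-j}$ in both arms. Compare both $P$ and $P'$ with $P''$, and let $\eta\to0$. This gives the bound $2\|\mu\|_\infty t$.

These single moves span all directions within the set of positive laws, which is convex and relatively open. Moving along a fixed basis of them shows that $U_S(\cdot,\mu)$ is locally Lipschitz with a uniform constant, and hence Lipschitz. It therefore extends continuously to all observed laws on the given categories. Coding invariance extends by continuity.

For any such $P$, let $\mathcal C(P)$ be the closed convex hull of all limits of sequences $\pi_n\in\mathcal A(P^{(n)})$, where the $P^{(n)}$ are positive and converge to $P$. Its members are compatible with $P$. For all $S$ and $\mu$,
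$$U_S(P,\mu)=\max_{\pi\in\mathcal C(P)}E_\pi\,\mu(M^S).\tag{6}$$
Indeed, no limit can exceed the left side by continuity, and a convergent subsequence of near-maximizers attains it.

*Step 2: the order of the categories is irrelevant.* Let $p,p'$ be positive laws on disjoint finite sets $\mathcal X,\mathcal X'$, with $n$ points in all. Let $\sigma=(\sigma_1,\dots,\sigma_q)$, where each $\sigma_j$ is a bijection from $\mathcal X\cup\mathcal X'$ to $\{1,\dots,n\}$. Let $P^\sigma$ be the observed law of $M(0)=\sigma(X)$ and $M(1)=\sigma(X')$, with $X\sim p$ and $X'\sim p'$. Since $\sigma$ is injective, $\mathcal C(P^\sigma)$ corresponds to a compact convex set $\mathcal D_\sigma$ of couplings of $p$ and $p'$.

We claim that $\mathcal D_\sigma$ does not depend on $\sigma$. It suffices to compare $\sigma$ with a $\tilde\sigma$ obtained by exchanging two points that are adjacent in one order $\sigma_j$. Let $f$ merge these two levels of mediator $j$. Then $f\circ\sigma=f\circ\tilde\sigma$.

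If both points lie in $\mathcal X$, take $S=\{i\}$ for some $i\ne j$. Otherwise take $S=\{j\}$. In either case one coordinate of $f(M^S)$ determines $X$ and another determines $X'$. So $f(M^S)$ is an injective function of $(X,X')$, and it is the same function for $\sigma$ and $\tilde\sigma$. Any $c(X,X')$ can therefore be written as $\mu\{f(M^S)\}$. By (6) and coding invariance,
$$\max_{\nu\in\mathcal D_\sigma}E_\nu c=U_S(fP^\sigma,\mu)=U_S(fP^{\tilde\sigma},\mu)=\max_{\nu\in\mathcal D_{\tilde\sigma}}E_\nu c .$$
This proves the claim. Denote the common set by $\mathcal D(p,p')$ and its support function by $V$.

*Step 3: general observed laws.* Let $\psi$ map $\mathcal X\cup\mathcal X'$ to mediator vectors, in such a way that every level of every mediator occurs. Choose $\sigma_j$ to list the points in nondecreasing order of $\psi_j$. Then $\psi=f\circ\sigma$ for nondecreasing surjections $f_j$. Coding invariance gives
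$$U_S\{(\psi p,\psi p'),\mu\}=V(p,p',c),\qquad c(x,x')=\mu\{\psi(x)_S,\psi(x')_{S^c}\}.\tag{7}$$

To verify (5), let $f,g$ now be surjections from $\mathcal X,\mathcal X'$ onto disjoint sets, and choose orders $\tilde\sigma$ on the union of those sets as in Step 2. Apply (7) with $S=\{1\}$, taking $\psi=\tilde\sigma\circ f$ on $\mathcal X$ and $\psi=\tilde\sigma\circ g$ on $\mathcal X'$. By Step 2, the left side is the support function of $\mathcal D(fp,gp')$, evaluated at a function that is arbitrary as $\mu$ varies. This is (5), so $\mathcal D$ is a budget.

Finally, for a positive $P$, let $\mathcal X,\mathcal X'$ be two copies of the set of cells. Take $p=P_0$, $p'=P_1$, and $\psi$ the identity on each copy. Then (7), followed by (5) for the projections onto $S$ and $S^c$, gives (3). ∎

### A.5 Proof of Corollary 4.6

Take any member of $\mathcal D(p,p')$ and apply the kernel that replaces $X$ by a fresh draw from $p$. This shows that $p\otimes p'\in\mathcal D$, and part 1 follows from (3).

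For part 2, let $\nu$ be any positive coupling of $p$ and $p'$. Let it be the law of $(M_1,M_2)$ in both arms, with any other mediators constant. The interval contains zero, so $E_\nu\mu\le V(p,p',\mu)$ for every $\mu$. Since $\mathcal D(p,p')$ is closed and convex, it contains $\nu$. Positive couplings are dense among all couplings of positive margins. Hence $\mathcal D$ contains every coupling, and (3) gives the intervals of the vacuous assumption. ∎

### A.6 Proof of Theorem 4.7

The inclusion $\mathcal D\subseteq\mathcal R_\rho$ holds by definition.

For the other inclusion, first note that $\mathcal D$ is closed under limits on fixed finite sets, even when the margins vary. If $\nu_n\in\mathcal D$ and $\nu_n\to\nu$, apply kernels given by maximal couplings to change the margins of $\nu_n$ into those of $\nu$. The resulting laws are in $\mathcal D$, have fixed margins, and still converge to $\nu$.

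Fix a dimension $d$. Let $\mathcal H$ be the set of laws on $\mathbb R^d\times\mathbb R^d$ that give a member of $\mathcal D$ whenever a continuous kernel with finitely many output values is applied to each component. By the preceding paragraph, $\mathcal H$ is weakly closed.

Take a member of $\mathcal D$ and standardized functions $f(X),g(X')$ with correlation $\rho'$. Using $nd$ independent copies, form $d$ normalized sums of $n$ terms on each side. Because $\mathcal D$ is closed under products and kernels, the law of these two vectors is in $\mathcal H$. By the central limit theorem, $\mathcal H$ contains the standard Gaussian pair with cross-covariance $\rho'I$. Letting $\rho'\to\rho$, it contains the pair with cross-covariance $\rho I$.

Every measurable kernel is a limit of continuous kernels in $L^1$ of Gaussian measure, by mollification. So $\mathcal D$ contains all the laws generating $\mathcal G_\rho$, and hence their closed convex hulls.

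It remains to check the last sentence of the theorem. The class $\mathcal G_\rho$ is a product closed budget, because kernels can be composed and Gaussian vectors concatenated, and these operations preserve convex combinations and limits. For fixed margins, $\mathcal R_\rho$ is defined by the linear inequalities
$$\operatorname{Cov}\{f(X),g(X')\}\le\rho\operatorname{sd}\{f(X)\}\operatorname{sd}\{g(X')\}.$$
It is therefore closed and convex, and it contains the independent coupling. It is preserved by kernels because conditional expectation does not increase variance. It is product closed because the maximal correlation of a product of independent pairs is the larger of their maximal correlations (Witsenhausen, 1975). Finally, the Gaussian pair has maximal correlation $\rho$ (Gebelein, 1941), and discretizing $Z$ and $Z'$ in dimension one gives correlations tending to $\rho$. So both classes have supremum $\rho$. ∎

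### A.7 Proof of Theorem 5.1

Since $\mu$ is affine in $m_j$,
$$J_{\{j\}}(\pi)=J_{\{j\}}^\perp-\operatorname{Cov}\{M_j(0),\Delta\}.$$
Also,
$$\operatorname{Cov}\{M_j(0),\Delta\}=\int\big[\Pr\{M_j(0)=1,\Delta>s\}-p\Pr(\Delta>s)\big]\,ds.\tag{8}$$

The inequality of Borell (1985) states that, for $Z,Z'$ as in Section 4.4 and indicator functions $f,g$,
$$E\{f(Z)g(Z')\}\le C_\rho\{Ef(Z),Eg(Z')\}.$$
It extends to functions with values in $[0,1]$. Indeed, if one function and the mean of the other are fixed, the left side is maximized by an indicator, because Gaussian measure has no atoms. Applying the inequality to $1-f$ gives the lower bound $C_{-\rho}\{Ef(Z),Eg(Z')\}$.

For a law generating $\mathcal G_\rho$, take $f(Z)=\Pr\{M_j(0)=1\mid Z\}$ and $g(Z')=\Pr(\Delta>s\mid Z')$. Then (8) lies between $b(-\rho)$ and $b(\rho)$. For fixed margins (8) is linear in the law, so these bounds hold on the closed convex hull.

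To attain them, take dimension one. Let $\Delta$ be a nondecreasing function of $Z'$ with the required law, and draw $M(1)$ from its conditional law given $\Delta$. Let $M_j(0)$ be the indicator of an upper or a lower half-line for $Z$ with probability $p$, and draw the rest of $M(0)$ given $M_j(0)$. The corresponding bound is then an equality for every $s$.

The remaining claims follow from Theorem 4.7 and the definition of maximal correlation. ∎
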